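# Sharp worst-case convergence conditions for modulus-based two-stage multisplitting methods for symmetric positive definite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the modulus-based synchronous two-stage multisplitting methods for linear complementarity problems with a symmetric positive definite matrix $A$. Each outer step solves a linear system with matrix $\Omega+A$ inexactly, where $\Omega$ is the diagonal parameter matrix. Suppose that the spectrum of $\Omega^{-1}A$ lies in $[\mu,L]$ and that this solve reduces the energy norm of its error by a factor $\delta<1$. We give an explicit condition on $(\mu,L,\delta)$ that is necessary and sufficient for all such iterations to converge. It allows arbitrary weights, nonsymmetric sweeps and varying numbers of inner iterations.

We also find the exact condition for *definite* methods, whose inner error operator is self-adjoint with spectrum in $[0,1)$. These include diagonally compensated block Jacobi multisplittings with SSOR inner sweeps. All definite methods converge, whatever the number of processors and the fixed numbers of inner iterations, if and only if $\sqrt L-\sqrt\mu\le2$. For $\delta\le1/2$, $\kappa=L/\mu$ and optimally scaled $\Omega$, their worst-case number of outer steps per digit has order $\max\{\sqrt\kappa,\min\{\kappa^2\delta^2,\kappa\sqrt\delta\}\}$. Thus, in the worst case, the order $\sqrt\kappa$ of exact solves is retained precisely when $\delta=O(\kappa^{-3/4})$.

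**Keywords** Linear complementarity problem · Modulus method · Two-stage multisplitting · Symmetric positive definite matrix · Inner iteration · Convergence rate

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z,r\in\mathbb R^n$ with

$$r=Az+q,\qquad z\ge0,\qquad r\ge0,\qquad z^Tr=0.$$

Throughout this paper $A$ is symmetric positive definite, so the solution exists and is unique [6].

Modulus methods replace the LCP$(q,A)$ by a sequence of linear systems with a fixed matrix $\Omega+A$. With exact solves and a suitable scalar matrix $\Omega$, the number of steps is proportional to the square root of the condition number of $A$ [8]. Bai [2] replaced the exact solve by one splitting step. Bai and Zhang [3] then distributed the work over $\ell$ processors, each performing several inner sweeps.

Their method uses splittings $A=M_k-N_k$ and $M_k=F_k-G_k$, and nonnegative diagonal weights $E_k$ with $\sum_{k=1}^\ell E_k=I$. The only invertibility we require is that of the matrices $\Omega+F_k$.

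**Method 1.1** (The MSTM iteration method [3]) Fix a positive diagonal matrix $\Omega$, a number $\gamma>0$ and positive integers $\nu_1,\dots,\nu_\ell$. At step $m$, processor $k$ starts from $x^{(m,k,0)}=x^{(m)}$ and solves

$$(\Omega+F_k)x^{(m,k,j+1)}=G_kx^{(m,k,j)}+N_kx^{(m)}+(\Omega-A)|x^{(m)}|-\gamma q$$

for $j=0,\dots,\nu_k-1$. The next iterate is $x^{(m+1)}=\sum_kE_kx^{(m,k,\nu_k)}$. An iterate $x$ represents the pair

$$z=\gamma^{-1}(|x|+x),\qquad r=\gamma^{-1}\Omega(|x|-x).\tag{1}$$

It is proved in [3] that this method converges for all $\nu_k$ if $A$ is an $H_+$-matrix, the splittings are $H$-compatible and $\Omega\ge D:=\operatorname{diag}(A)$. Wider relaxation ranges and two-step variants, again for $H_+$-matrices, appear in [7, 14]; see [9] for a recent survey. Two questions remain. Does the freedom to choose the $\nu_k$ survive for positive definite matrices that are not $H$-matrices? And how much inner work is needed for the small matrices $\Omega$ that make the exact modulus method fast?

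The results we know for positive definite matrices give sufficient conditions only. They include the norm conditions of [2], the inexact method of [8] and the multisplitting analysis of [12]. The exact modulus method is a Peaceman–Rachford splitting [11], and sufficient conditions are also known for inexact versions of the related Douglas–Rachford method [1, 4]. In particular, Bredies and Sun [4] allow any number of symmetric inner sweeps, but in a different iteration that carries an additional vector from step to step.

We answer both questions, in the worst-case sense, by conditions that are necessary and sufficient. Let the spectrum of $\Omega^{-1}A$ lie in $[\mu,L]$, and put $\kappa=L/\mu$.

- Theorem 4.1 determines exactly which inner accuracies guarantee convergence, for arbitrary inner solvers and for symmetric ones. When its condition holds, it gives a global linear rate. When it fails, some problem of order two has a cycle.
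- For the definite methods of Section 3, no accuracy requirement is needed if and only if $\sqrt L-\sqrt\mu\le2$ (Theorem 4.2). For these methods the choice $\Omega=D$ of [3] is therefore safe for scalar elliptic problems discretized by linear elements on any triangular or tetrahedral mesh.
- Theorem 5.1 gives the best worst-case rate obtainable by scaling $\Omega$, up to absolute constants, for definite methods with inner factor at most $\delta\le1/2$. There are three regimes, with transitions at $\delta\asymp\kappa^{-3/4}$ and $\delta\asymp\kappa^{-2/3}$.

The proofs combine quadratic inequalities by means of a multiplier. This technique comes from control theory; see [10] for its use in optimization. The constant $4$, which is our bound on $L$ as $\mu\to0$, also occurs in the monotonicity conditions for normal maps of Zhao and Li [15].

Section 2 collects notations and lemmas. Section 3 rewrites Method 1.1 and introduces the classes of methods. Sections 4 and 5 treat convergence and rates. Section 6 exhibits cycles for standard inner solvers, and Section 7 concludes.

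## 2 Notations and lemmas

We write $\|\cdot\|$ for the Euclidean norm, $\sigma(\cdot)$ for the spectrum and $\rho(\cdot)$ for the spectral radius. For symmetric matrices, $X\preceq Y$ ($X\prec Y$) means that $Y-X$ is positive semidefinite (definite), and $\|x\|_X^2=x^TXx$. The symbol $\asymp$ denotes equality up to absolute positive factors. We put

$$B=\Omega+A,\qquad f(x)=Bx-(\Omega-A)|x|+\gamma q.$$

The pair $(A,\Omega)$ is of *type* $[\mu,L]$, where $0<\mu\le L$, if $\sigma(\Omega^{-1}A)\subset[\mu,L]$.

Formula (1) is a bijection between $\mathbb R^n$ and the complementary nonnegative pairs, and $f(x)=\gamma(Az+q-r)$. Hence $f$ has exactly one zero $x_*$, which represents the solution; see [2]. A method is said to *converge* if $x^{(m)}\to x_*$ for all $q$ and $x^{(0)}$. This is equivalent to convergence of the pairs (1).

**Lemma 2.1** (Yuan [13]) *If two real quadratic forms satisfy $\max\{Q_1(v),Q_2(v)\}\ge0$ for all $v$, then some convex combination of them is positive semidefinite.*

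If the maximum is positive for all $v\ne0$, then some convex combination is positive definite. To see this, subtract a small multiple of $\|v\|^2$ from both forms.

**Lemma 2.2** *Let $u\ne0$ and $v$ be vectors of a finite-dimensional real inner product space, the length of $v$ being at most $t$ times that of $u$. Then $v=Zu$ for a self-adjoint operator $Z$ of norm at most $t$.*

*Proof* If $v=0$, take $Z=0$. Otherwise the identity or a Householder reflection maps the direction of $u$ to that of $v$. Multiply it by the ratio of the lengths. □

All our negative results rest on the next lemma.

**Lemma 2.3** *Let $P\in\mathbb R^{n\times n}$, let $S$ be diagonal with $\|S\|\le1$, and put*

$$J(S)=2I-P\bigl(B-(\Omega-A)S\bigr).$$

(i) *If $J(S)u=0$ with $u\neq0$, then for some $q$ the map $x\mapsto x-Pf(x)$ has a cycle of length two. The two values of $z$ on this cycle differ by $2\gamma^{-1}(I+S)u$.*

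(ii) *If $\rho(I-PB)<1$ and $\det J(S)<0$, then for some $q$ there is a cycle of length two with distinct values of $z$.*

*Proof* Put $\bar x=S|u|$. A componentwise check gives $|\bar x+u|-|\bar x-u|=2Su$. Choose $q$ so that $f(\bar x+u)+f(\bar x-u)=0$. Then

$$Pf(\bar x\pm u)=\pm P\bigl(B-(\Omega-A)S\bigr)u=\pm2u,$$

so the map interchanges $\bar x+u$ and $\bar x-u$. Together with (1), this proves (i).

In (ii) we have $\det J(0)=\det(I+(I-PB))>0$. Hence $J(tS)$ is singular for some $t\in(0,1)$. Apply (i) to $tS$, noting that $I+tS$ is nonsingular. □

## 3 The MSTM iteration methods as inexact modulus iterations

Put $H_k=(\Omega+F_k)^{-1}G_k$. The first inner increment on processor $k$ is $-(\Omega+F_k)^{-1}f(x^{(m)})$, and each later increment is $H_k$ times the preceding one. Therefore

$$x^{(m+1)}=x^{(m)}-Pf(x^{(m)}),\qquad P=\sum_{k=1}^\ell E_kP_k,\qquad P_k=\sum_{i=0}^{\nu_k-1}H_k^i(\Omega+F_k)^{-1}.\tag{2}$$

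An exact modulus step would produce

$$y^{(m)}=B^{-1}\bigl((\Omega-A)|x^{(m)}|-\gamma q\bigr).$$

Since $f(x^{(m)})=B(x^{(m)}-y^{(m)})$, we can write (2) as

$$x^{(m+1)}-y^{(m)}=H(x^{(m)}-y^{(m)}),\qquad H=I-PB.\tag{3}$$

The matrix $H$ accounts for both splitting stages and for the weights. We call $\|H\|_B$ the *inner factor*, and distinguish three classes.

- The method is *symmetric* if $P=P^T$. Equivalently, $H$ is self-adjoint in the $B$-inner product.
- It is *definite* if it is symmetric and $0\prec P\preceq B^{-1}$, that is, $\sigma(H)\subset[0,1)$. This is the feasibility condition for preconditioners used in [4].
- A sequence $\{x^{(m)}\}$, however generated, is *$\delta$-accurate* if
$$\|x^{(m+1)}-y^{(m)}\|_B\le\delta\|x^{(m)}-y^{(m)}\|_B\quad\text{for all }m.\tag{4}$$

Every instance of Method 1.1 with inner factor at most $\delta$ satisfies (4), even if its splittings, weights and inner counts change with $m$.

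Definiteness can be ensured by construction, as in the theory for linear systems [5].

**Lemma 3.1** *For each $k$, let $M_k$ and $F_k$ be symmetric with $\Omega+M_k\succ0$. Assume that either $G_k\succeq0$, or $\nu_k$ is even and $\rho(H_k)<1$.*

(i) *If every $E_k$ is a multiple of $I$ and every $N_k\succeq0$, then the method is definite.*

(ii) *Let the $E_k$ be the coordinate projections of a partition of the indices, and let $E_k$ commute with $M_k$ and $F_k$. Put $M=\sum_kE_kM_k$. Then $0\prec P\preceq(\Omega+M)^{-1}$. In particular, the method is definite if $M\succeq A$.*

*Proof* The matrix $H_k=I-(\Omega+F_k)^{-1}(\Omega+M_k)$ is self-adjoint in the $(\Omega+M_k)$-inner product. Either assumption gives $\sigma(H_k^{\nu_k})\subset[0,1)$. Hence

$$0\prec P_k=(I-H_k^{\nu_k})(\Omega+M_k)^{-1}\preceq(\Omega+M_k)^{-1}.$$

In (i), $P$ is a convex combination of matrices $P_k\preceq B^{-1}$. In (ii),

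$$0\prec P=\sum_kE_kP_kE_k\preceq\sum_kE_k(\Omega+M_k)^{-1}E_k=(\Omega+M)^{-1}.\qquad\square$$

The following special case is explicit and is available for every $A$.

**Method 3.1** (Compensated block Jacobi multisplitting with SSOR sweeps) Partition the indices into $\ell$ blocks, with projections $E_k$. Let $\Lambda$ be diagonal, with $\Lambda_{ii}$ the sum of $|a_{ij}|$ over all $j$ outside the block of $i$. In Method 1.1 take

$$M_k=M:=\sum_jE_jAE_j+\Lambda,$$

and let processor $k$ perform $\nu_k$ SSOR sweeps, with parameter $\alpha_k\in(0,2)$, on its block of $\Omega+M$.

Here $M-A$ is weakly diagonally dominant with nonnegative diagonal, so $M\succeq A$. Write $\Omega+M=\widehat D-\widehat L-\widehat L^T$ in diagonal and strictly triangular parts. Then

$$G_k=\frac{\bigl((1-\alpha_k)\widehat D+\alpha_k\widehat L\bigr)\widehat D^{-1}\bigl((1-\alpha_k)\widehat D+\alpha_k\widehat L\bigr)^T}{\alpha_k(2-\alpha_k)}\succeq0.$$

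Thus Method 3.1 is definite for all partitions, all $\nu_k$ and all $\alpha_k\in(0,2)$.

## 4 Convergence theory

Let $-1<h_1\le0\le h_2<1$, and put

$$\psi_i=\frac{1+h_i}{1-h_i},\qquad \psi=\frac{\psi_1+\psi_2}2,\qquad w=\frac{\psi_2-\psi_1}2,\qquad p=\psi_1\psi_2=\psi^2-w^2.$$

For $a,c>0$ define

$$\Delta_c(a)=p(1+a)-\frac{(1-a)^2}{1+a}-c-\frac{w^2(1-a)^2}{c}.$$

The convergence condition is

$$\Delta_c(\mu)>0\quad\text{and}\quad\Delta_c(L)>0\qquad\text{for some }c>0.\tag{5}$$

It asks whether two quadratic inequalities in $c$ have a common positive solution. The function $\Delta_c$ is concave in $a$. So, for $c$ as in (5),

$$\eta:=\min_{\mu\le a\le L}\frac{c\,\Delta_c(a)}{\Bigl(c+\dfrac{(1-a)^2}{1+a}\Bigr)\bigl(c+w^2(1+a)\bigr)}>0.\tag{6}$$

**Theorem 4.1** *Let $0<\mu\le L$ and $-1<h_1\le0\le h_2<1$.*

(i) *Suppose that (5) holds. For every pair of type $[\mu,L]$, every symmetric method with $\sigma(H)\subset[h_1,h_2]$ converges, and*

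$$\|x^{(m)}-x_*\|_\Omega^2\le\Bigl(1+\frac{w^2(1+L)}c\Bigr)(1+\eta)^{-m}\|x^{(0)}-x_*\|_\Omega^2.\tag{7}$$

(ii) *Suppose that (5) holds with $h_2=-h_1=\delta$. Then, for every pair of type $[\mu,L]$, every $\delta$-accurate sequence satisfies (7).*

(iii) *Suppose that (5) fails. Then there are a symmetric $2\times2$ M-matrix $A$ with eigenvalues $\mu$ and $L$, a vector $q$, and a symmetric method with $\Omega=I$ and $\sigma(H)\subset[h_1,h_2]$ that has a cycle of length two. If $h_1=0$, the number of inner iterations may be prescribed, and the two values of $z$ are distinct.*

The cycle in (iii) is $\delta$-accurate when $h_2=-h_1=\delta$. Hence (5) is necessary as well as sufficient in both (i) and (ii).

*Proof* Replace $x$, $A$, $q$ and $P$ by $\Omega^{1/2}x$, $\Omega^{-1/2}A\Omega^{-1/2}$, $\Omega^{-1/2}q$ and $\Omega^{1/2}P\Omega^{1/2}$. Positive diagonal scaling commutes with the modulus, so we may assume $\Omega=I$.

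Put $C=B^{-1}(I-A)$ and define two quadratic forms on $\mathbb R^n\times\mathbb R^n$:

$$Q_1(u,s)=\|Cs-\psi u\|_B^2-w^2\|u\|_B^2,\qquad Q_2(u,s)=\|s\|^2-\|u\|^2.$$

Let $Q=Q_1+cQ_2$. In an orthonormal eigenbasis of $A$, the form $Q$ is a sum of binary forms, one for each eigenvalue $a$. With $b=1+a$, these are

$$(pb-c)u^2-2\psi(1-a)us+\Bigl(c+\frac{(1-a)^2}b\Bigr)s^2.\tag{8}$$

The determinant of (8) is

$$pbc-c^2-\frac{c(1-a)^2}b+(p-\psi^2)(1-a)^2=c\,\Delta_c(a).\tag{9}$$

If (5) holds, minimizing (8) over $s$ and using (6) therefore gives

$$Q(u,s)\ge\eta\bigl(c\|u\|^2+w^2\|u\|_B^2\bigr)\qquad\text{for all }u,s.\tag{10}$$

For (i) and (ii), fix $m$ and write

$$e=x^{(m)}-x_*,\qquad u=x^{(m+1)}-x_*,\qquad s=|x^{(m)}|-|x_*|,\qquad y=y^{(m)}-x_*.$$

Then $y=Cs$ and $\|s\|\le\|e\|$. We shall construct a quadratic form $V$, independent of $m$, such that

$$c\|v\|^2\le V(v)\le c\|v\|^2+w^2\|v\|_B^2\quad\text{for all }v,\qquad Q(u,s)\le V(e)-V(u).\tag{11}$$

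By (10), this implies $(1+\eta)V(u)\le V(e)$, and (7) follows.

We first prove (i). By (3),

$$y=(I+T)u-Te,\qquad T=H(I-H)^{-1}.$$

The matrix $T$ is $B$-self-adjoint. Its eigenvalues $\tau_j$ lie in $[t_1,t_2]$, where $t_i=(\psi_i-1)/2$. Note that

$$t_1\le0\le t_2,\qquad \psi=1+t_1+t_2,\qquad w=t_2-t_1.$$

The convex function $|\tau-t_1-t_2|+|\tau|$ equals $w$ at $\tau=t_1$ and at $\tau=t_2$, so it is at most $w$ between them. Take coordinates in a $B$-orthonormal eigenbasis of $T$. The Cauchy–Schwarz inequality gives

$$(y_j-\psi u_j)^2=\bigl((\tau_j-t_1-t_2)u_j-\tau_je_j\bigr)^2\le w\bigl((w-|\tau_j|)u_j^2+|\tau_j|e_j^2\bigr).$$

Put $R(v)=\sum_j|\tau_j|v_j^2$, so that $0\le R(v)\le w\|v\|_B^2$. Summing over $j$ yields

$$Q_1(u,s)\le w\bigl(R(e)-R(u)\bigr).$$

Also $Q_2(u,s)\le\|e\|^2-\|u\|^2$. Thus $V(v)=c\|v\|^2+wR(v)$ satisfies (11).

Next we prove (ii). In this case

$$p=1,\qquad\psi=\frac{1+\delta^2}{1-\delta^2},\qquad w=\frac{2\delta}{1-\delta^2},\qquad \psi-1=\delta^2(\psi+1)=\delta w.$$

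Take $V(v)=c\|v\|^2+\delta w\|v\|_B^2$. Expanding the squares gives the identity

$$\begin{aligned}Q(u,s)+\delta^2Q(-e,s)={}&V(e)-V(u)+\psi\bigl(\|u-y\|_B^2-\delta^2\|e-y\|_B^2\bigr)\\&+c(1+\delta^2)\bigl(\|s\|^2-\|e\|^2\bigr).\end{aligned}$$

The last two terms are nonpositive, by (4) and by $\|s\|\le\|e\|$. Moreover $Q(-e,s)\ge0$ by (10), and $\delta\le w$. Hence (11) holds again.

Finally we prove (iii). Take $A=\operatorname{diag}(\mu,L)$, and suppose that $\max\{Q_1,Q_2\}>0$ at every nonzero point. By Lemma 2.1, some convex combination of $Q_1$ and $Q_2$ is positive definite. The form $Q_2$ is not positive definite. Neither is $Q_1$, as is seen by taking $s\ne0$ and $u=Cs/\psi$. Hence $Q_1+cQ_2$ is positive definite for some $c>0$. By (9) this gives (5), contrary to the assumption.

There is therefore a nonzero pair $(u,s)$ with

$$\|Cs-\psi u\|_B\le w\|u\|_B,\qquad\|s\|\le\|u\|.$$

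In particular $u\ne0$. Apply Lemma 2.2 in the $B$-inner product and in the Euclidean one. We obtain a $B$-self-adjoint matrix $\Psi$ and a symmetric matrix $S$ such that

$$\sigma(\Psi)\subset[\psi_1,\psi_2],\qquad\Psi u=Cs,\qquad\|S\|\le1,\qquad Su=-s.$$

Set $P=2(I+\Psi)^{-1}B^{-1}$. This matrix is symmetric positive definite, and $H=I-2(I+\Psi)^{-1}$ has its spectrum in $[h_1,h_2]$. Furthermore,

$$P\bigl(B-(I-A)S\bigr)u=2(I+\Psi)^{-1}(u+Cs)=2u.\tag{12}$$

An orthogonal change of basis preserves all these relations and makes $S$ diagonal. Reversing one basis vector if necessary gives $a_{12}\le0$, so that $A$ is an M-matrix. Lemma 2.3(i) now provides the cycle. The matrix $P$ arises from Method 1.1 with $\ell=1$, $M_1=A$, $\nu_1=1$ and $I+F_1=P^{-1}$.

Let $h_1=0$. For any prescribed $\nu_1$, the same $P$ arises from $I+F_1=B(I-H^{1/\nu_1})^{-1}$. If the two values of $z$ were equal, then $Su=-u$, and (12) would give $Pu=u$. This is impossible because $P\preceq B^{-1}\prec I$. □

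For definite methods the multiplier $c$ can be eliminated. For $0<\delta<1$ put

$$\theta(a)=\frac{(1-\delta)a}{\delta(1+a)},\qquad g_\pm(a)=\sqrt{a+\theta(a)}\pm\sqrt{1+\theta(a)}.$$

**Theorem 4.2** *Let $0<\mu\le L$ and $0<\delta<1$.*

(i) *All definite methods with inner factor at most $\delta$ converge for all pairs of type $[\mu,L]$ if and only if*

$$g_-(L)<g_+(\mu).\tag{13}$$

(ii) *All definite methods, with no restriction on the inner factor, converge for all pairs of type $[\mu,L]$ if and only if*

$$\sqrt L-\sqrt\mu\le2.$$

(iii) *All definite methods with inner factor at most $\delta$ converge for all pairs with $0\prec A\preceq L\Omega$ if and only if*

$$\delta L(L-3)\le4.$$

*Proof* Apply Theorem 4.1 with $h_1=0$ and $h_2=\delta$. Then $w=\delta/(1-\delta)$ and $p=1+2w$. We have

$$g_+^2+g_-^2=2(1+a)+4\theta,\qquad g_+g_-=a-1.$$

Substituting $c=w\xi^2$ with $\xi>0$ therefore gives

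$$\Delta_c(a)=\frac w{\xi^2}\bigl(\xi^2-g_-(a)^2\bigr)\bigl(g_+(a)^2-\xi^2\bigr).$$

Since $g_+$ is increasing, (5) is equivalent to

$$\max\{|g_-(\mu)|,|g_-(L)|\}<g_+(\mu).$$

The inequalities $|g_-(\mu)|<g_+(\mu)$ and $-g_-(L)<1<g_+(\mu)$ always hold. This proves (i).

Every definite method has inner factor less than one. For each $\delta$ we have $g_-(L)\le\max\{\sqrt L-1,0\}$ and $g_+(\mu)>\sqrt\mu+1$, which gives sufficiency in (ii). Necessity follows because $g_\pm(a)\to\sqrt a\pm1$ as $\delta\to1$.

As $\mu\downarrow0$, the value $g_+(\mu)$ decreases strictly to $1$. So (13) holds for all $\mu\in(0,L]$ exactly when $g_-(L)\le1$. This is equivalent to $L-2\le2\sqrt{1+\theta(L)}$, hence to $L(L-4)\le4\theta(L)$, and hence to $\delta L(L-3)\le4$. □

**Corollary 4.3** *Let $A\succ0$ be a sum of positive semidefinite matrices, each supported on at most four indices. Then every definite method with $\Omega\ge D$ converges. In particular, Method 3.1 with $\Omega=D$ converges for every partition, all $\nu_k\ge1$ and all $\alpha_k\in(0,2)$.*

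*Proof* By the Cauchy–Schwarz inequality, each summand is bounded by four times its diagonal. Hence $A\preceq4D\preceq4\Omega$, and Theorem 4.2(ii) applies. □

This covers scalar symmetric elliptic problems discretized by linear triangles, linear tetrahedra or bilinear quadrilaterals. No condition on angles or anisotropy is needed.

The ordinary block Jacobi multisplitting, without the compensation $\Lambda$, need not be definite. For it we have a sufficient condition that is again independent of the $\nu_k$.

**Proposition 4.4** *In the setting of Lemma 3.1(ii), let $M=\sum_kE_kAE_k$. Suppose that the blocks can be coloured with $\chi$ colours so that $E_jAE_k=0$ for distinct blocks of the same colour. If $\chi A\prec4\Omega$, then the method converges.*

*Proof* Scale to $\Omega=I$, define $e,u,s$ as above, and put $W=P^{-1}$. Splitting a vector by colours gives $A\preceq\chi M$. Lemma 3.1 then gives $W-I\succeq A/\chi$. Consequently

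$$U=2A-\tfrac12A^2\succ0,\qquad Y=2(W-I)-\tfrac12A^2\succ0.$$

By (2), $Wu=\frac12(Y-U)e+(I-A)s$. Multiply by $2u^T$ and use

$$2u^T(I-A)s\le\|(I-A)u\|^2+\|e\|^2,\qquad2W-(I-A)^2=I+U+Y.$$

With $V(v)=\|v\|^2+\frac12\|v\|_{U+Y}^2$, the result is

$$V(u)+\tfrac12\|u-e\|_Y^2+\tfrac12\|u+e\|_U^2\le V(e).$$

The two squared norms together are at least a fixed positive multiple of $V(u)$. Hence $V$ decreases geometrically. □

For a decomposition into strips with $\chi=2$ and for $\Omega=D$, the condition reads $A\prec2D$. It holds, in particular, for every symmetric $H_+$-matrix.

## 5 Convergence rates and the number of inner iterations

Multiplying $\Omega$ by a scalar changes $L$ and leaves $\kappa=L/\mu$ fixed. We now optimize over this scalar.

Let $\varrho_{\rm def}(\mu,L,\delta)$ be the supremum of $\limsup_m\|x^{(m)}-x_*\|^{1/m}$ over all dimensions, all pairs of type $[\mu,L]$, all $q$ and $x^{(0)}$, and all definite methods with inner factor at most $\delta$. Define $\varrho_{\rm all}\ge\varrho_{\rm def}$ in the same way, using all $\delta$-accurate sequences. For either class put

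$$\mathcal N(\kappa,\delta)=\inf_{L>0}\frac1{1-\varrho(L/\kappa,L,\delta)},$$

where the quotient is read as $\infty$ if $\varrho\ge1$. This measures the worst-case number of outer steps per digit.

**Theorem 5.1** *Let $\kappa\ge1$ and $0<\delta\le1/2$.*

(i) *For definite methods,*

$$\mathcal N_{\rm def}(\kappa,\delta)\asymp\begin{cases}\sqrt\kappa,&\delta\le\kappa^{-3/4},\\ \kappa^2\delta^2,&\kappa^{-3/4}\le\delta\le\kappa^{-2/3},\\ \kappa\sqrt\delta,&\delta\ge\kappa^{-2/3}.\end{cases}$$

(ii) *If $\delta\le\frac15\kappa^{-2/3}$, then $\mathcal N_{\rm all}\asymp\mathcal N_{\rm def}$. If $\delta\ge256\kappa^{-2/3}$, then $\mathcal N_{\rm all}=\infty$.*

*Proof* The expression in (i) equals $\max\{\sqrt\kappa,\min\{\kappa^2\delta^2,\kappa\sqrt\delta\}\}$. We again write $b=1+a$.

For the upper bounds we make two choices of $L$ and $c$. Both satisfy $\mu L\le1$ and $c\le1$, so that on $[\mu,L]$

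$$\frac a{b^2}\ge\frac14\min\{a,a^{-1}\}\ge\frac\mu4,\qquad c+\frac{(1-a)^2}b\le2b.\tag{14}$$

First let $h_1=0$ and $h_2=\delta$, so that $w=\delta/(1-\delta)\le1$. Choose

$$L=\min\{\sqrt\kappa,w^{-1/2}\},\qquad c=w.$$

On $[\mu,L]$ we have $w(a-4)b\le wa^2\le1$. Hence

$$\Delta_c(a)=wa(4-a)+\frac{4a}b\ge\frac{3a}b,\qquad c+w^2b\le3c.$$

By (6) and (14), $\eta\ge\mu/8$.

Second, suppose $\delta\le\frac15\kappa^{-2/3}$ and let $h_2=-h_1=\delta$. Then $w=2\delta/(1-\delta^2)\le\frac12\kappa^{-2/3}$. Choose

$$L=\min\Bigl\{\sqrt\kappa,\frac1{4w^2\kappa}\Bigr\},\qquad c=\frac\mu2.$$

We have $L\ge\kappa^{1/3}$, $2w\le\mu\le1$ and $4w^2L^2\le\mu$. So both $c$ and $w^2(1-a)^2/c$ are at most $\frac12\min\{a,1\}$ on $[\mu,L]$. Since $4a/b\ge2\min\{a,1\}$, it follows that

$$\Delta_c(a)=\frac{4a}b-c-\frac{w^2(1-a)^2}c\ge\frac ab,\qquad c+w^2b\le2c.$$

By (6) and (14), $\eta\ge\mu/16$.

In both cases (7) gives $1-\varrho\ge\mu/64$, so $\mathcal N\le64\kappa/L$. The first choice yields

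$$\mathcal N_{\rm def}=O(\max\{\sqrt\kappa,\kappa\sqrt\delta\}).$$

For $\delta\le\frac15\kappa^{-2/3}$, the second yields

$$\mathcal N_{\rm def}\le\mathcal N_{\rm all}=O(\max\{\sqrt\kappa,\kappa^2\delta^2\}).$$

For larger $\delta$ we have $\kappa\sqrt\delta\le5^{3/2}\kappa^2\delta^2$. This proves all the upper bounds.

For the lower bounds, fix $L$ with $\varrho_{\rm def}<1$. The scalar problem with $A=a\in\{\mu,L\}$, $\Omega=1$, $q=0$ and $H=0$ has convergence factor $|1-a|/(1+a)$. Therefore

$$\frac1{1-\varrho_{\rm def}}\ge\frac12\max\Bigl\{\frac\kappa L,L\Bigr\}\ge\frac{\sqrt\kappa}2.\tag{15}$$

If $\kappa\delta<256$, then $\kappa^2\delta^2$ is bounded, and (15) suffices. So let $\kappa\delta\ge256$. We claim that

$$L<256\max\Bigl\{\delta^{-1/2},\frac1{\kappa\delta^2}\Bigr\}.\tag{16}$$

We may assume $L\ge256$. Since $\varrho_{\rm def}<1$, condition (13) holds. Also

$$g_+(L)\le2\bigl(\sqrt L+\delta^{-1/2}\bigr),\qquad g_+(\mu)\le1+2\sqrt{\mu/\delta}.$$

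Using $L-1=g_+(L)g_-(L)$, we obtain

$$L-1<g_+(L)g_+(\mu)\le2\sqrt L+\frac{4L}{\sqrt{\kappa\delta}}+\frac2{\sqrt\delta}+\frac4\delta\sqrt{\frac L\kappa}.$$

Here $1+2\sqrt L+4L/\sqrt{\kappa\delta}<L/2$. So one of the last two terms exceeds $L/4$. This means $L<8\delta^{-1/2}$ or $L<256/(\kappa\delta^2)$, and (16) follows. Substituting (16) into (15) completes the proof of (i) and of the first assertion of (ii).

Finally, let $\delta\ge256\kappa^{-2/3}$ and suppose that $\varrho_{\rm all}<1$ for some $L$. Then (16) applies and gives $L<256\delta^{-1/2}$. By Theorem 4.1(iii), condition (5) holds with $h_2=-h_1=\delta$. Hence

$$0<\Delta_c(\mu)\le\frac{4\mu}{1+\mu}-\frac{4\delta}{1-\delta^2}|1-\mu|,$$

which forces $\mu>\delta$. Thus $\kappa\delta<L<256\delta^{-1/2}$, contradicting $\kappa\delta^{3/2}\ge4096$. □

Suppose that one sweep of a definite solver for $B$ has a fixed factor $\delta_0\in(0,1)$, so that $\nu$ sweeps give $\delta=\delta_0^\nu$. The examples in Theorem 4.1(iii) exist for every prescribed $\nu$. Hence the order $\sqrt\kappa$ can be guaranteed for all such solvers if and only if

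$$\nu\ge\frac{3\log\kappa}{4\log(1/\delta_0)}-O(1).\tag{17}$$

For a bounded number of sweeps, the worst-case order remains $\kappa$ however $\Omega$ is scaled.

## 6 Examples

The inner solver in Theorem 4.1(iii) was constructed for the purpose. The following examples show cycles with standard solvers. In both, $\ell=1$ and $M_1=A$.

**Example 6.1** (Symmetric block Gauss–Seidel attains the exponent $3/4$) For small $\varepsilon>0$ take $\Omega=I$ and

$$A=Z^TZ,\qquad Z=\begin{pmatrix}1&1&\varepsilon^{-1}\\0&\varepsilon&\varepsilon^{-1}\\0&0&\varepsilon^{-1}\end{pmatrix}.$$

Both $\|Z\|$ and $\|Z^{-1}\|$ have order $\varepsilon^{-1}$. So the extreme eigenvalues satisfy $\mu\asymp\varepsilon^2$ and $L\asymp\varepsilon^{-2}$. Thus $\kappa\asymp\varepsilon^{-4}$, and the exact modulus method needs $O(\sqrt\kappa)$ steps per digit.

Use $\nu$ symmetric block Gauss–Seidel sweeps for $B$, with blocks $\{1\}$ and $\{2,3\}$. Then $G_1=\frac12dd^T$, where $d=(0,1,\varepsilon^{-1})^T$. Scaling the third coordinate by $\varepsilon$ shows that

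$$\zeta:=d^TB^{-1}d\;\longrightarrow\;(0,1,1)\begin{pmatrix}2&1&1\\1&2&1\\1&1&3\end{pmatrix}^{-1}\begin{pmatrix}0\\1\\1\end{pmatrix}=\frac67 .$$

One sweep therefore has factor $\delta_0=\zeta/(2+\zeta)\to3/10$. With $\delta=\delta_0^\nu$ we have

$$P^{-1}=B+\tau dd^T,\qquad\tau=\frac\delta{(1-\delta)\zeta}\ge\delta.$$

For $S=\operatorname{diag}(-1,-1,1)$ we get $J(S)=2P(K+\tau dd^T)$, where

$$K=\begin{pmatrix}1&1&0\\1&1+\varepsilon^2&0\\\varepsilon^{-1}&1+\varepsilon^{-1}&1\end{pmatrix},\qquad K^{-1}d=\begin{pmatrix}-\varepsilon^{-2}\\\varepsilon^{-2}\\\varepsilon^{-1}-\varepsilon^{-2}\end{pmatrix}.$$

Consequently

$$\det(K+\tau dd^T)=\varepsilon^2\bigl(1-\tau\varepsilon^{-3}(1-2\varepsilon)\bigr).$$

This is negative whenever $\delta_0^\nu\ge2\varepsilon^3\asymp\kappa^{-3/4}$. For every such $\nu$, Lemma 2.3(ii) gives a vector $q$ and a starting point for which $z^{(m)}$ oscillates forever. So with $\Omega=I$ this solver needs the number of sweeps in (17) even to converge.

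**Example 6.2** (Two forward sweeps can fail for large $\Omega$) The experiments in [3] use two forward Gauss–Seidel or SOR sweeps. Such a method is not symmetric in general. Let

$$A_0=\begin{pmatrix}1&\frac12&1\\\frac12&1&\frac12\\1&\frac12&1\end{pmatrix},\qquad A_\varepsilon=(1-\varepsilon)A_0+\varepsilon I,\qquad\Omega=\omega I.$$

The matrix $A_0$ is positive semidefinite, with kernel spanned by $v=(1,0,-1)^T$ and adjugate $\frac34vv^T$. For $0<\varepsilon<1$ we have $D=I$ and $0\prec A_\varepsilon\preceq3I$.

Take $\nu_1=2$ and the AOR splitting of [3], namely $F_1=\alpha^{-1}(I-\beta L_A)$, where $-L_A$ is the strictly lower triangular part of $A$. Fix $\alpha>0$ and $\beta\ge1$. Then

$$J(-I)=2(A+\omega H)B^{-1},\qquad H=\omega^{-2}G_1^2+O(\omega^{-3}).$$

At $\varepsilon=0$ we have $v^TG_1^2v=v^TF_1^2v$, $v^TL_Av=1$ and $v^TL_A^2v=-\frac14$. Hence

$$\det(A_0+\omega H)=\frac3{4\alpha^2\omega}\Bigl(2-2\beta-\frac{\beta^2}4\Bigr)+O(\omega^{-2}).$$

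For every sufficiently large $\omega$, this is negative and $\rho(H)<1$. Both properties persist for small $\varepsilon>0$, depending on $\omega$. Lemma 2.3(ii) then gives a cycle with distinct values of $z$.

Thus no condition $A\preceq L\Omega$ with a fixed $L>0$, however small, guarantees convergence of this method for all symmetric positive definite matrices. If the two forward sweeps are replaced by a symmetric Gauss–Seidel sweep for $B$, then $A\preceq4\Omega$ suffices by Theorem 4.2.

## 7 Concluding remarks

For symmetric positive definite problems, we have determined exactly which spectral bounds and inner accuracies guarantee convergence of the MSTM iteration methods. Definite methods tolerate any fixed inner counts when $\sqrt L-\sqrt\mu\le2$. To guarantee the order $\sqrt\kappa$ of exact solves, an inner factor $O(\kappa^{-3/4})$ is necessary and sufficient. Necessity always refers to a class of problems and solvers, and a particular instance may converge outside these bounds.

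The convergence proofs use only the nonexpansiveness of the modulus. For scalar $\Omega$ they therefore apply unchanged when $|x|$ is replaced by $2\Pi(x)-x$, where $\Pi$ is the projection onto a nonempty closed convex set. This includes box constraints and cone complementarity problems.

We have not determined the exact thresholds for definite methods whose inner counts vary with $m$, for which Theorem 4.1(ii) gives only a sufficient condition. The cases $h_1>0$ and $A\ne A^T$ also remain open.
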